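# RELAXATION BY NOISE FOR NONDEGENERATE GENERALIZED DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Let $I=[0,1]$ and let $R$ assign a nonvoid compact subset of $E^n$ to each point of $I\times E^n$. Suppose that $R$ is bounded, Borel measurable and nondegenerate, the last meaning that the convex hull $R^*(t,x)$ always contains a ball of a fixed positive radius. Let $W$ be a fractional Brownian motion of any Hurst index $H\in(0,1)$. Consider, path by path, all solutions of**

$$dX\in R(t,X)\,dt+dW$$

**which start in a given compact set, whether or not they anticipate $W$. We prove that almost surely their closure is the set of solutions of the convexified equation. No continuity of $R$ is assumed.**

**We also prove that the solution sets of a uniformly bounded sequence of Borel right members converge in probability to that of $R$, for every compact initial set, if and only if the support functions converge weakly. A uniform change of size $\delta$ in $R$ alters the reachable set by an expected volume $O(\delta|\log\delta|^C)$. Without the noise, relaxation and convergence fail even for Hölder continuous, nondegenerate $R$.**

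For a measurable, integrably bounded set valued function of time alone, Bridgland [4] studied the set of primitives of its selections, which he called its trajectory integral. In the convex valued case this set is compact and obeys a dominated convergence theorem. In general, convexifying the function merely closes its trajectory integral. One of his aims was a method for approximating solutions of

$$\dot x\in R(t,x).\tag{1}$$

For the solution set of (1), the convergence and closure properties depend on regularity in $x$. They hold for Lipschitz $R$, by the work of Filippov [10] and Ważewski [20], and there are versions under a one-sided Lipschitz condition [9]. Hölder continuity is not enough, even when the convex hulls have interior. To see this, add a third velocity to the example of Pliś [18]:

$$R(x)=\{(1,g(x)),\,(-1,g(x)),\,(0,2)\},\qquad g(x)=\min\{1,\ |x_1|+|x_2|^{1/2}\}.$$

The zero function solves the convexified equation. But along any solution for $R$, or for $R^*+(0,\delta)$ with $\delta>0$, which starts at the origin, $x_2$ becomes positive at once, and then $x_2(t)\ge t^2/4$. The causal bubbles of continuous Lorentzian metrics [7] are a defect of the same kind.

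We ask whether the defect disappears on passing to

$$dX\in R(t,X)\,dt+dW.\tag{2}$$

Much is known when $R$ is single valued. Davie [8] proved path-by-path uniqueness for bounded Borel drifts and Brownian $W$. Catellier and Gubinelli [6] proved it for fractional $W$ and drifts of Hölder exponent greater than $1-1/(2H)$; see also [11] and [5]. Hess-Childs and Rowan [13] give examples of nonuniqueness below these thresholds. A related effect for conservation laws is found in [12].

The arguments which reach these thresholds compare an arbitrary solution with an adapted one, to which Girsanov's theorem applies. For (2) this is not available, since the solution which reaches a prescribed point generally depends on the whole path of $W$. We show that for nondegenerate $R$ there is nevertheless no threshold: boundedness and measurability suffice, in every dimension and for every $H$. The class includes $R=b(t,x)+a(t,x)S^{n-1}$, with $a,b$ bounded and Borel and $a\ge c>0$. This describes a front moving with speed $a$ in a current $b$, and the current may be the faster of the two.

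After the preliminaries of §1, we show in §2 that on short intervals (2) is well approximated by an Aumann integral. The methods there are those of [8], [6] and [15]. The difficulty is to add up the local errors without Gronwall's inequality, and it is met in Theorem 3.1, the central result of the paper. We change one time step at a time, as in Lindeberg's replacement method, and bound the probability that this step decides whether a target is reached. A path of $W$ for which it does has many translates for which it does not, but for which a much longer step does. The Cameron–Martin theorem turns this into a recursion between scales.

The convergence theorem, its converse and the relaxation theorem are proved in §4 (Theorems 4.1, 4.2 and Corollary 4.1). In §5 we obtain the stability estimate and a rate of convergence for Huygens' construction of the reachable set.

## 1. Geometric and probabilistic preliminaries.

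As in [4], $\Omega^n$ is the space of nonvoid compact subsets of $E^n$ with Hausdorff metric $\rho$, $A^*$ is the convex hull of $A$, and

$$\|A\|=\max_{a\in A}|a|,\qquad \nu(A,p)=\max_{a\in A}p\cdot a .$$

We write $B$ for the closed unit ball and $\sigma$ for the Hausdorff distance between sets of continuous functions on $I$ in the supremum norm. Both $\rho$ and $\sigma$ are also applied to bounded sets which are not closed.

For convex sets, $\rho$ is the largest difference of the support functions on the unit sphere. If $F$ is bounded and measurable with values in $\Omega^n$, then $\int F\,dt=\int F^*dt$ is compact and convex, with support function $\int\nu(F(t),p)\,dt$ ([2]; [4, Lemmas 3.3, 5.2]).

**DEFINITION 1.1.** A *field* is a bounded Borel function $R:I\times E^n\to\Omega^n$. It is *nondegenerate* if, for some $c>0$, each $R^*(t,x)$ contains a ball of radius $c$. A *path* is a continuous $w:I\to E^n$ with $w(0)=0$. Given $w$ and $D\in\Omega^n$, we denote by $\mathscr S(R,D)$ the set of functions $X=x+w$, where $x$ is absolutely continuous, $x(0)\in D$, and

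$$\dot x(t)\in R(t,x(t)+w(t))\quad\text{a.e. on } I.$$

Throughout, $R$ is a nondegenerate field and $D\in\Omega^n$. Unless another path is named, $w=W$. The coordinates of $W$ are independent centered Gaussian processes whose increments have variance $a^2|t-s|^{2H}$, where $a>0$ and $0<H<1$. We fix

$$0<\eta<\eta_H:=(1-H)\min\{1,\,1/(2H)\}.$$

By changing the unit of length we assume in the proofs that all fields under discussion take values in $B$. Constants $C$ may depend on $n,c,a,H,\eta,\|D\|$ and on a moment exponent $q$. A *dyadic number* is one of $1,\frac12,\frac14,\dots$, and a *dyadic interval* is an interval $[k\tau,(k+1)\tau]\subset I$ with $\tau$ dyadic.

Sets defined below by the existence of a point or function with Borel properties are analytic. A Hausdorff distance is the supremum, over a countable dense set, of the difference of two distance functions. All our events and random variables are therefore universally measurable, and we use completed measures without further comment.

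The Steiner point of a compact convex set $A$ is $s(A)=n\int\nu(A,p)\,p\,dp$, the integral being taken over the unit sphere with normalized measure. It is additive in $A$, satisfies $|s(A)-s(A')|\le n\rho(A,A')$, and lies in the relative interior of $A$ [19].

**DEFINITION 1.2.** For $\theta\ge-1$ put

$$A^\theta=s(A)+(1+\theta)(A-s(A)),\qquad \nu_0(A,p)=\nu(A,p)-p\cdot s(A).$$

The support function of $A^\theta$ is $\nu+\theta\nu_0$. Thus $A^\theta$ increases with $\theta$, and $(A+A')^\theta=A^\theta+A'^{\,\theta}$.

For an interval $J$, a path $w$ and a continuous (possibly constant) function $x$, define the *wavelet*

$$A_J(x,w)=\int_J R^*(t,x(t)+w(t))\,dt .$$

**LEMMA 1.1.** *There is $\kappa=\kappa(n,c)>0$ such that every wavelet $A$ over an interval of length $\tau$ satisfies*

$$A\subset\tau B,\qquad \kappa\tau\le\nu_0(A,p)\le2\tau\quad(|p|=1).\tag{3}$$

*Put $\Lambda=(n+3)/\kappa$. If $A,A'$ are two such wavelets, $\rho(A,A')\le\varepsilon\tau$ and $|\theta|\le1$, then*

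$$A^\theta+\varepsilon\tau B\subset A'^{\,\theta+\Lambda\varepsilon}.\tag{4}$$

*Proof.* The compact convex subsets of $B$ which contain a ball of radius $c$ form a compact family. On it $\nu_0$ is continuous and positive, hence at least some $\kappa>0$. Since $\nu_0$ commutes with integration, (3) follows. On the unit sphere, the support function of the left side of (4) exceeds that of $A'^{\,\theta}$ by at most $(n+3)\varepsilon\tau\le\Lambda\varepsilon\,\nu_0(A',p)$. ∎

We need two properties of $W$. The first comes from the representation in [16]: $W$ is adapted to a filtration $(\mathscr F_s)$ such that, given $\mathscr F_s$, the vector $W(t)$, $t>s$, is Gaussian with covariance a fixed positive multiple of $(t-s)^{2H}$ times the identity.

For the second, fix a smooth $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $0\le\psi'\le2$. For $J=[t_0,t_0+\tau]$ put $\psi_J(t)=\psi((t-t_0)/\tau)$. If $Q$ is a set of paths, $P(Q)$ means $P(W\in Q)$.

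**LEMMA 1.2.** *If $J\subset I$ has length $\tau$, $|\xi|\le\tau$, and $Q$ is a measurable set of paths, then*

$$P(Q)\le C\,P(Q+\xi\psi_J)+C\tau^2 .$$

*Proof.* For a step function $f$, the variance of $\int f\cdot dW$ is a constant multiple of $\int|\hat f(\omega)|^2|\omega|^{1-2H}d\omega$. By the Plancherel and Schwarz relations, $\varphi=\xi\psi_J$ therefore has squared Cameron–Martin norm

$$v\le C|\xi|^2\int|\widehat{\psi'}(\tau\omega)|^2|\omega|^{2H-1}d\omega\le C\tau^{2-2H}.$$

The Cameron–Martin formula [3] reads $P(Q+\varphi)=E[1_Q\,e^{-N-v/2}]$, where $N$ is a centered Gaussian variable of variance $v$. Hence $P(Q)\le e^{1+v/2}P(Q+\varphi)+P(N>1)$, and the last term is $O(\tau^2)$. ∎

## 2. Integrals of measurable functions along the noise.

**LEMMA 2.1.** *Let $g:I\times E^n\to[-1,1]$ be Borel, $0<\beta\le1$ and $H\beta<\frac12$. For an interval $J$ of length $\tau$, points $z,z'$ and $1\le q<\infty$,*

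$$\Big\|\int_J[g(t,z+W(t))-g(t,z'+W(t))]\,dt\Big\|_{L^q}\le C_\beta|z-z'|^\beta\tau^{1-H\beta}.$$

*Proof.* Call the integrand $f(t)$ and put $d=|z-z'|$. Comparing two translates of a Gaussian law in total variation gives

$$|E[f(t)\mid\mathscr F_s]|\le C\min\{1,\,d(t-s)^{-H}\}\le Cd^\beta(t-s)^{-H\beta}.$$

Divide $J$ into $2^m$ equal parts, let $t_m$ be the left end of the part containing $t$, and put $Z_m=\int_JE[f(t)\mid\mathscr F_{t_m}]\,dt$. Then $|Z_0|\le Cd^\beta\tau^{1-H\beta}$. Also $Z_{m+1}-Z_m$ is a sum of $2^m$ martingale differences, one for each part, each bounded by $Cd^\beta(2^{-m}\tau)^{1-H\beta}$. Burkholder's inequality gives

$$\|Z_{m+1}-Z_m\|_{L^q}\le Cd^\beta\tau^{1-H\beta}\,2^{-m(1/2-H\beta)},$$

which is summable. Finally $Z_m\to\int_Jf$ in $L^q$, by martingale convergence and the continuity of $W$. ∎

Let $\mathscr L$ be the set of functions $x:I\to\ell B$ with Lipschitz constant at most 2. We take $\ell=\|D\|+3$, but the results of this section hold for any $\ell$, with constants depending on it. For bounded Borel $g$ and dyadic $\tau$ put

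$$Y_\tau(g)=\sup\Big|\int_J[g(t,x+W)-g(t,y+W)]\,dt\Big|,\qquad S(g)=\sup_{x\in\mathscr L,\ s\in I}\Big|\int_0^sg(t,x+W)\,dt\Big|.$$

The first supremum is over dyadic $J$ of length $\tau$ and $x,y\in\mathscr L$ with $|x-y|\le2\tau$ on $J$.

Let $N_\tau$ be a finite $\tau$-net in $\ell B$. On each such $J$, a member of $\mathscr L$ stays within $2\tau$ of a point of $N_\tau$. Hence, if $|g|\le1$,

$$S(g)\le\tau+\tau^{-1}Y_\tau(g)+\sum_{|J|=\tau}\ \sum_{z\in N_\tau}\Big|\int_Jg(t,z+W)\,dt\Big|.\tag{5}$$

**LEMMA 2.2.** *If $g$ is Borel and $|g|\le1$, then $\|Y_\tau(g)\|_{L^q}\le C\tau^{1+\eta}$ for every $q<\infty$.*

*Proof.* Choose $\beta$ as in Lemma 2.1 with $\beta(1-H)>\eta$. Let $M_\tau$ be the largest absolute value of the integral in that lemma, over dyadic $J$ of length $\tau$ and $z,z'\in\tau\mathbb Z^n\cap(\ell+n)B$ with $|z-z'|\le3(n+2)\tau$. There are $O(\tau^{-n-1})$ choices. So for large $q$, and hence for all $q$, we have $\|M_\tau\|_{L^q}\le C\tau^{1+\eta}$.

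For $x\in\mathscr L$ let $x^\tau$ be the step function which, on each dyadic interval of length $\tau$, equals a point of $\tau\mathbb Z^n$ nearest the initial value of $x$ there. Then $|x-x^\tau|\le(n+2)\tau$. If $g$ is continuous, we may telescope along $x^\tau,x^{\tau/2},\dots$, and likewise for $y$, to obtain

$$Y_\tau(g)\le M_\tau+2\sum_{i\ge1}2^iM_{2^{-i}\tau}.$$

This proves the lemma for continuous $g$.

We pass to Borel $g$ by Davie's device [8]. If $U\subset I\times E^n$ is open, $1_U$ is an increasing limit of nonnegative continuous functions. Thus (5) and monotone convergence give

$$ES(1_U)\le C\tau^\eta+\sum_{z\in N_\tau}\int_IP\big((t,z+W(t))\in U\big)\,dt .$$

Since $W(t)$ has a density for $t>0$, it follows that $ES(1_U)\to0$ as the measure of $U$ tends to zero. As $S(1_U)\le1$, the same holds for all its moments. By the theorems of Lusin and Tietze, $g$ agrees with a continuous $g'$, $|g'|\le1$, outside an open $U$ of arbitrarily small measure. The inequality $Y_\tau(g)\le Y_\tau(g')+4S(1_U)$ completes the proof. ∎

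**COROLLARY 2.1.** (i) *If $g$ is bounded and Borel, then almost surely $\tau^{-1}Y_\tau(g)\to0$, and $x\mapsto\int_0^{\,\cdot}g(t,x+W)\,dt$ is continuous on $\mathscr L$ in the supremum norm.*

(ii) *If the $g_k$ are uniformly bounded and Borel and tend to zero weak\* in $L^\infty(I\times E^n)$, then $ES(g_k)\to0$.*

*Proof.* The expectations of $\tau^{-1}Y_\tau(g)$ are summable over dyadic $\tau$. If $|x-y|\le2\tau$ on $I$, the two primitives differ by at most $\tau^{-1}Y_\tau(g)+2\tau\sup|g|$. This gives (i).

For (ii), the second moment of $\int_Jg_k(t,z+W)\,dt$ is the integral of $g_k(s,x)g_k(t,y)$ against a fixed integrable function. Approximating that function by finite sums of products shows that the moment tends to zero. Now use (5), letting first $k\to\infty$ and then $\tau\to0$. ∎

**DEFINITION 2.1.** A path $w$ is *$\tau$-regular* if

$$\rho\big(A_J(x,w),A_J(y,w)\big)\le|J|^{1+\eta}$$

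whenever $J$ is dyadic, $|J|\le\tau$, and $x,y\in\mathscr L$ satisfy $|x-y|\le2|J|$ on $J$.

**LEMMA 2.3.** *The probability that $W$ is not $\tau$-regular is at most $C\tau^4$.*

*Proof.* For $|J|=\tau$ the distance in question is at most $2\tau^2+\max_pY_\tau(\nu(R,p))$, where $p$ runs over a $\tau$-net of the unit sphere with $O(\tau^{1-n})$ points. Apply Lemma 2.2 with an exponent between $\eta$ and $\eta_H$, and Chebyshev's inequality with large $q$. The condition fails at length $\tau$ with probability $O(\tau^4)$. Sum over the smaller dyadic lengths. ∎

Fix a countable dense set $\Pi$ of unit vectors. For a field $R'$ and $p\in\Pi$, call an absolutely continuous $x$ a *$p$-extremal* of $R'$ if, almost everywhere,

$$\dot x\in R'(t,x+w),\qquad p\cdot\dot x=\nu(R'(t,x+w),p).$$

**LEMMA 2.4.** *Let $R'$ be any field. Almost surely:*

(i) *for all $p\in\Pi$, $t_0\in I$, $z\in E^n$ there is a $p$-extremal of $R'$ on $I$ with $x(t_0)=z$;*

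(ii) *$\mathscr S(R'^*,D')$ is nonvoid and compact for every $D'\in\Omega^n$.*

*Proof.* Let $b(t,x)$ be the lexicographic maximum of $R'(t,x)$ in an orthonormal basis beginning with $p$. It is a Borel function. By Corollary 2.1 (i), used for all integers $\ell$, the map $x\mapsto z+\int_{t_0}^{\,\cdot}b(t,x+W)\,dt$ is continuous on the compact convex set of 1-Lipschitz functions with $x(t_0)=z$. Schauder's theorem gives (i).

A 1-Lipschitz $x$ solves the convexified equation if and only if

$$p\cdot(x(t)-x(s))\le\int_s^t\nu(R'(r,x+W),p)\,dr\qquad(s<t,\ p\in\Pi).$$

These conditions are closed by Corollary 2.1 (i), and (ii) follows from the Arzelà–Ascoli theorem. ∎

## 3. Inner and outer chains.

**DEFINITION 3.1.** Let $J=[t_0,t_1]$ be dyadic, $|\theta|\le\frac12$, and $w$ a path. A pair of points $(X_0,X_1)$ has *base* $x=X_0-w(t_0)$ and *displacement* $v=X_1-X_0-w(t_1)+w(t_0)$. It is a *$(J,\theta)$-step* for $w$ if $v\in A_J(x,w)^\theta$.

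A *scheme* on a dyadic interval is a finite partition of it into dyadic intervals, each carrying a parameter in $[-\frac12,\frac12]$. A *chain* of the scheme assigns a point $X(t)$ to each node so that consecutive points form steps with the given parameters. A chain on $I$ is required to start in $D$.

A step remains a step if $\theta$ is increased. It also remains a step if a constant is added to $w$ on $J$. By (3) we have $|v|\le2|J|$, so the nodes of a chain on $I$ satisfy

$$|X(t)-w(t)|\le\|D\|+2t.\tag{6}$$

In the next two lemmas, all steps and chains are assumed to satisfy (6) at their first node.

Put

$$\gamma(\tau)=\frac{\Lambda\tau^\eta}{2^\eta-1},\qquad\theta(\tau)=\frac{2\gamma(\tau)}{1-2^{-\eta}} .$$

Then

$$\gamma(\tau)=\gamma(\tau/2)+\Lambda(\tau/2)^\eta,\qquad\theta(\tau)=\theta(\tau/2)+2\gamma(\tau),\qquad\Lambda\tau^\eta\le\gamma(\tau)\le\theta(\tau)/4.\tag{7}$$

Call a dyadic $\tau$ *small* if $\tau\le\frac14$ and $\theta(\tau)\le\frac1{18}$.

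**LEMMA 3.1.** *Let a scheme be given on a dyadic interval $J$ of small length $\tau$. Let $w$ be $\tau$-regular and $|\theta|\le\frac14$.*

(i) *If all parameters are at most $\theta$, the ends of any chain form a $(J,\theta+\gamma(\tau))$-step.*

(ii) *If all parameters are at least $\theta$, any $(J,\theta-\gamma(\tau))$-step is the pair of ends of a chain.*

*Proof.* We use induction on the number of intervals, the case of one interval being trivial. Otherwise the scheme splits into schemes on the halves $J',J''$ of $J$. Let $x$ be the base on $J$ and put $\varepsilon=\Lambda(\tau/2)^\eta$. Any base $x'$ reached by a step on $J'$ has $|x'-x|\le2|J''|$. By regularity and (4),

$$A_{J''}(x,w)^{\theta'-\varepsilon}\subset A_{J''}(x',w)^{\theta'}\subset A_{J''}(x,w)^{\theta'+\varepsilon}\qquad(|\theta'|\le\tfrac12).$$

Moreover $A_J(x,w)^{\theta'}=A_{J'}(x,w)^{\theta'}+A_{J''}(x,w)^{\theta'}$.

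For (i), apply the induction hypothesis to each half, add the displacements, and use the second inclusion and (7). For (ii), split the displacement according to the sum formula with $\theta'=\theta-\gamma(\tau)$. By the first inclusion the two parts give successive steps with parameter $\theta-\gamma(\tau/2)$, to which the induction hypothesis applies. ∎

The next lemma compares the effects of one translation of the path on a long step and on a short one.

**LEMMA 3.2.** *There is a finite set $\mathscr E\subset3B$, depending only on $n$ and $c$, with the following property. Let $J\subset\hat J$ be dyadic intervals of small lengths $\tau,\hat\tau$, with $\tau\le\hat\tau^{1+\eta}$, and let $w$ be $\hat\tau$-regular.*

(i) *If $w'=w+\xi\psi_J$, $|\xi|\le\tau$ and $|\theta|\le\frac14$, then a $(\hat J,\theta)$-step for either of $w,w'$ is a $(\hat J,\theta+\gamma(\hat\tau))$-step for the other.*

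(ii) *For each $(J,\theta(\tau))$-step for $w$ there is $e\in\mathscr E$ such that the same pair is a $(J,-\theta(\tau))$-step for $w+\lambda\tau e\psi_J$ whenever $6\theta(\tau)\le\lambda\le\frac13$.*

*Proof.* On either interval, replacing $w$ by $w'=w+\xi\psi_J$ preserves the base $x$ and changes the displacement from $v$ to $v-\xi$. The wavelet of $x$ for $w'$ is the wavelet of $x+\xi\psi_J$ for $w$. If $|\xi|\le\tau$, this function belongs to $\mathscr L$ and stays within $\tau$ of $x$. By regularity, the wavelet on $\hat J$ moves by at most $\hat\tau^{1+\eta}$, and that on $J$ by at most $\tau^{1+\eta}$. Since $|\xi|\le\hat\tau^{1+\eta}$, (i) follows from (4) and (7).

Let $\mathscr E$ be a $\kappa/2$-net in $3B$. For (ii), put $A=A_J(x,w)$, $\theta=\theta(\tau)$ and $u=(v-s(A))/\tau\in3B$. Choose $e\in\mathscr E$ with $|e-u|\le\kappa/2$ and let $\xi=\lambda\tau e$, so that $|\xi|\le\tau$. For unit $p$, (3) gives

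$$p\cdot(v-\xi-s(A))\le(1-\lambda)(1+\theta)\,\nu_0(A,p)+\tfrac12\lambda\kappa\tau\le(1+\theta-\tfrac12\lambda)\,\nu_0(A,p).$$

Thus $v-\xi\in A^{-2\theta}$, and $A^{-2\theta}\subset A_J(x,w')^{-\theta}$ by (4) and (7). ∎

**DEFINITION 3.2.** Let $\tau$ be small and partition $I$ into intervals of length $\tau$. A chain is *outer* of mesh $\tau$ if all parameters equal $\theta(\tau)$, and *inner* of mesh $\tau$ if all equal $-\theta(\tau)$.

**THEOREM 3.1.** *Let $R$ be a nondegenerate field, let $\Delta$ be dyadic, and let Borel sets $U_t\subset E^n$ be given for $t=\Delta,2\Delta,\dots,1$. For small $\tau\le\Delta$, let $F^+$ (respectively $F^-$) be the set of paths admitting an outer (respectively inner) chain of mesh $\tau$ with $X(t)\in U_t$ at these times. Then*

$$P(F^+\setminus F^-)\le C\tau^\eta|\log\tau|^C,$$

*where $C$ may depend on $\Delta$ but not on $\tau$ or on the sets $U_t$.*

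*Proof.* Say that a scheme *succeeds* for $w$ if it has a chain through the sets $U_t$. Change the parameters from $\theta(\tau)$ to $-\theta(\tau)$ one at a time. For a path in $F^+\setminus F^-$, one of these $1/\tau$ changes turns success into failure. Fix one change, made on the interval $J_0$ in a scheme $\Sigma$, and let $Q_0$ be the set of paths for which it does so. It suffices to prove

$$P(Q_0)\le C\tau^{1+\eta}|\log\tau|^C.\tag{8}$$

Let $\tau_*$ be the largest small number not exceeding $\Delta$. Put $\tau_0=\tau$, and let $\tau_{j+1}$ be the least dyadic number with $\tau_{j+1}^{1+\eta}\ge\tau_j$. Let $k$ be the last index with $\tau_k\le\tau_*$. For $j<k$ we have $\tau_{j+1}\ge2\tau_j$, and

$$\tau_{j+1}^{1+\eta}\le4\tau_j,\qquad\tau_k>\tau_*^2,\qquad(1+\eta)^k\le|\log\tau|.\tag{9}$$

Write $\theta_j=\theta(\tau_j)$, and let $J_j$ be the dyadic interval of length $\tau_j$ containing $J_0$. No multiple of $\Delta$ is interior to $J_k$.

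Merge the intervals of $\Sigma$ lying in $J_j$ into a single interval with parameter $\pm\theta_j$, and let $F_j^\pm$ be the set of paths for which the resulting scheme succeeds. Put $Q_j=F_j^+\setminus F_j^-$. For $j=0$ this is the set already so named. We shall prove

$$P(Q_j)\le C\theta_jP(Q_{j+1})+C\tau_j^2\qquad(j<k).\tag{10}$$

Let $w\in Q_j$ be $\tau_{j+1}$-regular, and let $w'=w+\xi\psi_{J_j}$ with $|\xi|\le\tau_j$. Since $w'-w$ is constant on each side of $J_j$, the two paths have the same steps on every interval not overlapping $J_j$.

We claim that $w'\in Q_{j+1}$. By (7),

$$\theta_j+2\gamma(\tau_{j+1})\le\theta_{j+1}.$$

Take a chain showing that $w\in F_j^+$. By Lemmas 3.1 (i) and 3.2 (i), its points at the ends of $J_{j+1}$ form a $(J_{j+1},\theta_{j+1})$-step for $w'$. Hence $w'\in F^+_{j+1}$. Suppose now that some chain shows $w'\in F^-_{j+1}$. By Lemma 3.2 (i), its step on $J_{j+1}$ is a step for $w$ with parameter $-\theta_j-\gamma(\tau_{j+1})$. Lemma 3.1 (ii) fills in this step to show that $w\in F_j^-$, a contradiction. The claim is proved.

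Let $M=\lfloor1/(18\theta_j)\rfloor\ge1/(36\theta_j)$. For $e\in\mathscr E$ put $\varphi_e=6\theta_j\tau_je\,\psi_{J_j}$ and

$$Q^e=\{w\in Q_j:\ w+m\varphi_e\in Q_{j+1}\setminus Q_j\ \text{ for }m=1,\dots,M\}.$$

For $w$ as above, apply Lemma 3.2 (ii) to the step on $J_j$ of a chain showing that $w\in F_j^+$. It gives an $e$ such that $w+m\varphi_e\in F_j^-$ for $1\le m\le M$. Together with the claim, this shows that every $\tau_{j+1}$-regular member of $Q_j$ lies in some $Q^e$.

The sets $Q^e+m\varphi_e$, $1\le m\le M$, lie in $Q_{j+1}$. They are pairwise disjoint: if $w_1+m_1\varphi_e=w_2+m_2\varphi_e$ with $w_1,w_2\in Q^e$ and $m_1>m_2$, then $w_2=w_1+(m_1-m_2)\varphi_e\notin Q_j$, which is absurd. Summing Lemma 1.2 over $m$, we find

$$P(Q^e)\le CM^{-1}P(Q_{j+1})+C\tau_j^2 .$$

The irregular paths have probability at most $C\tau_{j+1}^4\le C\tau_j^2$, by Lemma 2.3 and (9). Summing over $e$ proves (10).

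Finally put $\pi_j=P(Q_j)/\tau_j^{1+\eta}$. Since $\theta_j$ is a constant multiple of $\tau_j^\eta$, (9) and (10) give $\pi_j\le C\pi_{j+1}+C$ and $\pi_k\le\tau_*^{-4}$. Thus $\pi_0\le C^{k+1}$, and (8) follows from the last inequality in (9). ∎

## 4. The convergence and relaxation theorems.

We first relate chains to solutions. The second part of the following lemma uses the extremal aiming rule of Krasovskii and Subbotin [14].

**LEMMA 4.1.** *For each small $\tau$ there is an integer $r$ such that the following holds for all sufficiently small dyadic $\tau'\le\tau$, the bound on $\tau'$ not depending on $R',D',w$. Let $R'$ be a field with values in $B$, let $D'\in\Omega^n$, and let $w$ be a $\tau$-regular path for which Lemma 2.4 (i) holds. Suppose that*

$$\rho(D',D)\le\tau^\eta\tau',\qquad\rho\Big(\int_JR'^*(t,x+w)\,dt,\ A_J(x,w)\Big)\le\tau^\eta\tau'\tag{11}$$

*for all $x\in\mathscr L$ and all dyadic $J$ of length $\tau'$. Then:*

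(i) *each member of $\mathscr S(R'^*,D')$ agrees at $\tau,2\tau,\dots,1$ with an outer chain of mesh $\tau$;*

(ii) *each inner chain of mesh $\tau$ lies, at its nodes, within $r\tau'$ of a member of $\mathscr S(R',D')$.*

*Proof.* By (7), $\kappa\theta(\tau)\ge16\tau^\eta$.

(i) Replace the initial point of the solution by a nearest point of $D$. On a dyadic interval $J$ of length $\tau$, the displacement is then within $3\tau^{1+\eta}$ of the wavelet at the base. Indeed, the change of initial point, the sum of the errors (11), and the freezing of $x$ by regularity each contribute at most $\tau^{1+\eta}$. By (3) we have a $(J,\theta(\tau))$-step.

(ii) Put $\mu=\kappa\theta(\tau)/2$ and $r=2+\lceil8/\mu\rceil$. Then $\tau^\eta\le\mu/4$. We require $(r+1)\tau'^{\,\eta}\le\mu/4$. By Lemma 3.1 (ii), the given chain extends to a chain $X$ of mesh $\tau'$ with all parameters $-\theta(\tau)/2$. Put $y=X-w$ at its nodes.

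Start $x$ at a point of $D'$ nearest $y(0)$. We continue it interval by interval, keeping $|y-x|\le r\tau'$ at the nodes. Let $J=[t_0,t_0+\tau']$ be the next interval and put $z=y(t_0)-x(t_0)$. On $J$ we let $x$ be a $p$-extremal of $R'$. The increments $u$ of $x$ and $v$ of $y$ both have length at most $\tau'$. So if $|z|\le(r-2)\tau'$, any $p\in\Pi$ will do.

Otherwise choose $p$ within $\mu/8$ of $z/|z|$. Use (11), then regularity once to freeze $x$, and at most $r$ more times along the segment from $x(t_0)$ to $y(t_0)$. With $A=A_J(y(t_0),w)$ this gives

$$p\cdot u=\int_J\nu(R'(t,x+w),p)\,dt\ge\nu(A,p)-\tfrac12\mu\tau'.$$

On the other hand $p\cdot v\le\nu(A,p)-\mu\tau'$, by (3). Hence $z\cdot(v-u)\le-\frac14\mu\tau'|z|$, and since $|z|\ge8\tau'/\mu$,

$$|z+v-u|^2\le|z|^2-\tfrac12\mu\tau'|z|+4\tau'^2\le|z|^2 .$$

The bound is thus preserved. ∎

Following Artstein [1], we say that a uniformly bounded sequence of fields $R_k$ *converges weakly* to $R$ if $\nu(R_k,p)\to\nu(R,p)$ weak\* in $L^\infty(I\times E^n)$ for every $p$. Bounded convergence almost everywhere is a special case.

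**THEOREM 4.1.** *Let $R$ be a nondegenerate field and $0<H<1$. Let $R_k$ be uniformly bounded fields, not necessarily convex valued or nondegenerate, which converge weakly to $R$, and let $D_k\to D$ in $\Omega^n$. Then*

$$\sigma\big(\mathscr S(R_k,D_k),\ \mathscr S(R^*,D)\big)\to0\quad\text{in probability}.$$

*Proof.* Fix $\varepsilon>0$ and a dyadic $\Delta\le\varepsilon$. Partition $E^n$ into congruent cubes of diameter $\varepsilon$. The *itinerary* of a chain is the list of cubes it occupies at the times $\Delta,2\Delta,\dots,1$.

Choose $m$ with $P(\max|W|>m)<\varepsilon$. By (6), only finitely many itineraries are possible when $\max|W|\le m$. By Theorem 3.1 and Lemma 2.3 we can therefore fix a small $\tau\le\Delta$ such that, with probability at least $1-2\varepsilon$, the path $W$ is $\tau$-regular and every outer chain of mesh $\tau$ shares its itinerary with an inner one.

Fix $\tau'$ as in Lemma 4.1, with $r\tau'\le\varepsilon$. Apply Corollary 2.1 (ii) to $\nu(R_k,p)-\nu(R,p)$, for $p$ in a sufficiently fine finite net of the sphere. It shows that $(R_k,D_k)$ satisfies (11) with probability tending to one. The pair $(R,D)$ always satisfies it.

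Suppose all these events occur. A member of either solution set gives an outer chain, then an inner chain with the same itinerary, and then a member of the other solution set. The two solutions differ by at most $2\varepsilon$ at $\Delta,\dots,1$. Their difference is 2-Lipschitz, so they differ by at most $4\varepsilon$ on $I$. Thus $\limsup_kP(\sigma>4\varepsilon)\le2\varepsilon$. ∎

**COROLLARY 4.1.** (*Relaxation.*) *Let $R$ be a nondegenerate field, $D\in\Omega^n$ and $0<H<1$. Almost surely $\mathscr S(R^*,D)$ is compact and is the closure of $\mathscr S(R,D)$.*

*Proof.* Take $R_k=R$ and $D_k=D$, and use Lemma 2.4. ∎

The hypothesis of weak convergence in Theorem 4.1 is also necessary.

**THEOREM 4.2.** *Let $R_k$ be uniformly bounded fields such that $\sigma(\mathscr S(R_k,D),\mathscr S(R^*,D))\to0$ in probability for every $D\in\Omega^n$. Then $R_k$ converges weakly to $R$.*

*Proof.* Let $p\in\Pi$, and let $g$ be a Borel weak\* limit of a subsequence of $g_k=\nu(R_k,p)-\nu(R,p)$. It suffices to show that $g=0$ a.e.

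Pass to a further subsequence along which, almost surely, $S(g_k-g)\to0$ for all integers $\ell$ and the solution sets converge for all $D=mB$, $m=1,2,\dots$. Fix a path $w$ for which these statements hold, together with Lemma 2.4 for $R$ and all $R_k$, and Corollary 2.1 (i) for $g$ and $\nu(R,p)$.

Let $J=[t_0,t_1]$ be dyadic, $z\in E^n$, and $m\ge|z|+1$. Take $p$-extremals $x_k$ of $R_k$ with $x_k(t_0)=z$. Any uniform limit point $x$ has $x+w\in\mathscr S(R^*,mB)$, so

$$\int_J(\nu(R,p)+g)(t,x+w)\,dt=p\cdot(x(t_1)-x(t_0))\le\int_J\nu(R,p)(t,x+w)\,dt .$$

Hence $\int_Jg(t,x+w)\,dt\le0$.

Next take a $p$-extremal $y$ of $R$ with $y(t_0)=z$. Then $y+w$ is a uniform limit of solutions for $R_k$. Passing to the limit in their support inequalities gives $\int_Jg(t,y+w)\,dt\ge0$.

Consequently $|\int_Jg(t,z+w)\,dt|\le Y_{|J|}(g)$, with $\ell=m$. Apply this to the dyadic subintervals of $J$ of length $\tau$, add, and let $\tau\to0$. The integral vanishes. Since $J$ and $z$ are arbitrary, Fubini's theorem gives $g=0$ a.e. ∎

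**COROLLARY 4.2.** *Let $U$ be a compact metric space. Let $f(t,x,u)\in E^n$ and $f_0(t,x,u)\in E^1$ be bounded, Borel in $(t,x)$ and continuous in $u$, and suppose that the field $f(t,x,U)$ is nondegenerate. Let $D\in\Omega^n$, and let $\Phi$ be a functional continuous in the supremum norm. For a given path of $W$, consider the infimum of*

$$\Phi(X)+\int_If_0(t,X,u)\,dt\quad\text{subject to}\quad dX=f(t,X,u)\,dt+dW,\quad X(0)\in D .$$

*Almost surely it is the same for measurable controls as for relaxed (probability measure valued) controls.*

*Proof.* In $E^{n+1}$ consider the field $\{(f,f_0+i):u\in U,\ i=0,1\}$. Its convex hulls have bounded diameter and volume bounded below, so it is nondegenerate. It does not depend on the last coordinate. We may therefore adjoin an independent coordinate to $W$ without changing the functions $X-W$.

A relaxed trajectory, together with its accumulated cost, solves the convexified equation. By Corollary 4.1 it is a uniform limit of solutions for the field itself. Filippov's measurable selection lemma provides ordinary controls for these, whose accumulated costs do not exceed their last coordinates. Thus the ordinary infimum is at most the relaxed one, and the reverse inequality is trivial. ∎

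## 5. Huygens' construction.

**DEFINITION 5.1.** The *reachable set* of a field $R'$ is $K(R')=\{X(1):X\in\mathscr S(R'^*,D)\}$. For dyadic $\tau$, *Huygens' construction* is the recursion

$$G_0=D,\qquad G_{k+1}=\bigcup_{x\in G_k}\Big[x+\int_{k\tau}^{(k+1)\tau}R(t,x+W(t))\,dt\Big],\qquad K_\tau=G_{1/\tau}+W(1).$$

**THEOREM 5.1.** *Let $R$ be a nondegenerate field, $D\in\Omega^n$ and $0<H<1$.*

(i) *For $0<\eta<\eta_H$,*

$$E\,\mathrm{vol}\big(K_\tau\triangle K(R)\big)\le C\tau^\eta,\qquad E\,\rho\big(K_\tau,K(R)\big)\le C\tau^{\eta/(n+1)}.$$

(ii) *If $R'$ is a field with $\rho(R'^*,R^*)\le\delta$ everywhere, $0<\delta\le\frac13$, then*

$$E\,\mathrm{vol}\big(K(R')\triangle K(R)\big)\le C\delta|\log\delta|^C,\qquad E\,\rho\big(K(R'),K(R)\big)\le C\delta^{1/(n+1)}|\log\delta|^C.$$

*The constants depend on $R$ only through its bound and the radius $c$.*

*Proof.* For small $\tau$, let $K^+$ and $K^-$ be the sets of final points of the outer and inner chains of mesh $\tau$. All the sets concerned lie in $W(1)+(\|D\|+2)B$, so we may assume that $\tau$ and $\delta$ are as small as we need.

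Theorem 3.1, with $\Delta=1$ and $U_1=\{y\}$, bounds $P(y\in K^+\setminus K^-)$ uniformly in $y$. Integrate this bound over $|y|\le\|D\|+2+|\log\tau|$, and use the Gaussian tail of $W(1)$ outside. The result is

$$E\,\mathrm{vol}(K^+\setminus K^-)\le C\tau^\eta|\log\tau|^C.\tag{12}$$

Next let $h\ge\tau$ be the largest dyadic number not exceeding $\tau^{\eta/(n+1)}$, and suppose that $W$ is $h$-regular. Take an outer chain ending at $y$. By Lemma 3.1 (ii), every $([1-h,1],-\gamma(h))$-step from its point at time $1-h$ ends in $K^+$. By (3), $K^+$ therefore contains a ball of radius $\kappa h/2$ lying within $3h$ of $y$. So $\rho(K^+,K^-)>3h$ implies $\mathrm{vol}(K^+\setminus K^-)\ge h^n/C$. From (12), Markov's inequality and Lemma 2.3 we obtain

$$E\,\rho(K^+,K^-)\le C\tau^{\eta/(n+1)}|\log\tau|^C.\tag{13}$$

Clearly $K^-\subset K_\tau\subset K^+$. If $\rho(R'^*,R^*)\le\tau^\eta$, then (11) holds with $D'=D$ for every $\tau'$. Let $\tau'\to0$ in Lemma 4.1 and recall that $K(R')$ is compact. We find that $K^-\subset K(R')\subset K^+$ for almost every $\tau$-regular path, hence outside an event of probability $O(\tau^4)$. This applies in particular to $R'=R$.

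Part (ii) now follows from (12) and (13) on choosing $\tau$ with $\delta\le\tau^\eta<2\delta$. Part (i) follows on using a slightly larger $\eta$ to absorb the logarithms. ∎

**REMARK 5.1.** Constant fields show that the volume estimate in (ii) is best possible apart from the logarithm. For Brownian motion, (i) allows every $\eta<\frac12$.

*Discussion.* When $n=1$ the reachable set from a point is bounded by two extreme solutions, and one can combine their order with a change of measure, in the spirit of Nualart and Ouknine [17]. In higher dimensions no single translation of $W$ enlarges the whole reachable set. Lemma 3.2 replaces the order by a direction chosen afresh at each scale. Each choice costs a constant factor, but by (9) only $O(\log|\log\tau|)$ scales occur, and this is the source of the logarithms.

The exceptional null set in Corollary 4.1 depends on $R$ and $D$; we do not assert relaxation from all initial points simultaneously. Nor do we treat degenerate fields. For a single valued field and its mollifications, the conclusion of Theorem 4.1 would imply path-by-path uniqueness. In view of [13], some such hypothesis as nondegeneracy is therefore needed, at least when $H>\frac12$.
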